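# The Power and Limits of the Loss Function in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the choice of regression loss can improve value-based offline reinforcement learning (RL). We consider horizon $H$, a Bellman-complete function class, and trajectories from a behavior policy with constant coverage. The learner may solve $T$ successive regressions per step, with losses of its choice. For every fixed $T$ and small $\varepsilon$, we prove that the optimal sample complexity is $\widetilde\Theta(H^{1+2^{1-T}}/\varepsilon^2)$. Thus no single loss improves on the $H^2$ of least squares, two regressions give $H^{3/2}$, and $(1+o(1))\log_2\log_2 H$ regressions are necessary and sufficient for linear dependence on $H$. The upper bound uses a new scalar loss, a version of cross-entropy anchored at the previous fit. The same algorithm enjoys a second-order bound without modeling any distribution or variance. The lower bound covers arbitrary functions of the in-sample predictions, even when polynomially many are minimized in parallel.

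## 1. Introduction

Value-based RL turns a decision problem into a sequence of regressions, and the regression loss is the easiest part of the algorithm to change. The survey of Wang, Kallus and Sun [12] shows that such a change can pay. Replacing the squared loss by the binary cross-entropy (bce) gives first-order bounds, which shrink with the optimal cost [1, 5]. Fitting cost distributions by maximum likelihood gives second-order bounds, which shrink with the variance [13], but it needs a class of distributions closed under the distributional Bellman operator. The survey ends by calling for better losses. This leads to our question: *if only expected costs are modeled, what is the best that any loss can do?*

The answer depends on the number $T$ of times the learner may choose a loss and refit on the same data. Table 1 gives the rates.

**Table 1.** The best rates over all losses, up to logarithmic factors. The middle column is the one-step error with $n$ samples and noise variance $v\ge n^{-1/3}$. The last column is the worst-case number of trajectories needed for regret $\varepsilon$, with constant coverage, total cost in $[0,1]$ and $\varepsilon\lesssim 1/(T^2H)$.

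| Regressions per step | One-step error | Offline RL |
|---|---|---|
| $1$ | $1/\sqrt n$ | $H^2/\varepsilon^2$ |
| $2$ | $v^{1/4}/\sqrt n$ | $H^{3/2}/\varepsilon^2$ |
| fixed $T$ | $v^{1/2-2^{-T}}/\sqrt n$ | $H^{1+2^{1-T}}/\varepsilon^2$ |
| $\log_2\log_2 n$ | $\sqrt{v/n}$ | $H/\varepsilon^2$ |

We begin with one-step problems. We introduce the *anchored loss* (Sec. 2) and prove that no sequence of losses has a better exponent (Sec. 3). The survey rules out second-order bounds for the squared and bce losses, and our result rules them out for every single loss on predicted means.

We then turn to RL (Secs. 4–6). Along a trajectory, the regression targets have variance $O(1/H)$ per step on average. Adapting to variance therefore changes the *worst-case* rate, which is the same for all the losses in [12].

The closest earlier results are of two kinds. For regression, Li and Jun [8] attain error $\widetilde O(\sqrt{v/n}+1/n)$ with a betting loss, and Li, Han and Jun [7] treat misspecification. The estimator of [8] scores a function by its worst result against every member of the class, so it solves a min-max problem. We show how many ordinary minimizations it takes to replace that problem. For contextual bandits, [6, 10] obtain second-order bounds from mean realizability and bounded eluder dimension.

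For offline RL, Xi and Xie [14] recently proved that $H^2$ is optimal in discounted problems when the data distribution is arbitrary, and that $H$ is attainable with a generative model. Their hard data distribution is not the occupancy of a policy. We show that for logged trajectories, fitted $Q$-iteration (FQI) reaches the linear rate without a generative model, provided that its loss is re-anchored. Linear dependence is already necessary in tabular problems [2, 14].

Throughout, $\lesssim$ hides universal constants, $n\ge2$, and $L=\ln(1+n)$.

## 2. One-Step Regression

We observe $n$ i.i.d. pairs $(x_i,y_i)$ with $y_i\in[0,2]$, a range that accommodates Bellman targets. Let
$$f^\star(x)=\mathbb E[y\mid x],\qquad v=\mathbb E[\operatorname{Var}(y\mid x)],\qquad \|f\|_1=\mathbb E|f(x)|.$$
The class $\mathcal F$ is a finite set of $[0,1]$-valued functions. The variance $v$ is unknown.

**Assumption 1 (Realizability).** $f^\star\in\mathcal F$.

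### 2.1 The Anchored Loss

For an anchor $s\in[0,1]$, define
$$\ell_s(\hat y,y):=\int_s^{\hat y}\frac{t-y}{|t-s|+1/n}\,dt=|\hat y-s|-\frac{|\varphi|}{n}-(y-s)\varphi,$$
where $\varphi=\operatorname{sign}(\hat y-s)\ln(1+n|\hat y-s|)$.

The derivative of $\ell_s$ in $\hat y$ is the residual $\hat y-y$ divided by $|\hat y-s|+1/n$. The derivative of bce is the residual times $1/\hat y+1/(1-\hat y)$. Up to smoothing, bce is therefore the sum of the losses anchored at $0$ and at $1$. It helps when costs are small because $0$ is then a good anchor. In general we can learn the anchor.

**Algorithm 1 (Anchored regression).** Let $f^1\in\mathcal F$ be the least-squares fit. For $t=2,\dots,T$, let
$$f^t\in\arg\min_{f\in\mathcal F}\ \sum_{i=1}^n\ell_{f^{t-1}(x_i)}(f(x_i),y_i).$$
Return $f^T$.

Repeatedly challenging the current iterate has also been used to compute $\rho$-estimators [3]. Here each repetition provably takes the square root of the ratio between the current error and the second-order rate.

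### 2.2 Second-Order Bounds by Re-Anchoring

**Theorem 1.** *Let $\beta=\ln(3|\mathcal F|/\delta)$. Under Asm. 1, with probability at least $1-\delta$,*
$$\|f^T-f^\star\|_1\lesssim L\sqrt{\beta/n}\,\big(v+\beta/n\big)^{1/2-2^{-T}}.$$
*If $T\ge\log_2\log_2 n$, the right side is $O\big(L\sqrt{v\beta/n}+L\beta/n\big)$.*

Five regressions thus suffice for the second-order rate whenever $n\le 2^{32}$.

*Proof.* We may assume $\beta\le n$. Fix $s,f\in\mathcal F$. Suppressing $x$, put $w(t)=1/(|t-s|+1/n)$ and
$$M=\int_{f^\star}^{f}w(t)\,dt,\qquad D=\int_{f^\star}^{f}(t-f^\star)w(t)\,dt .$$
Then $0\le D\le|M|\le2L$. The excess loss is
$$X=\ell_s(f,y)-\ell_s(f^\star,y)=D-(y-f^\star)M,$$
so $\mathbb EX=\mathbb ED$, $|X|\le6L$ and $\mathbb EX^2\le2L\,\mathbb ED+4L^2v$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, for all pairs $(s,f)$,
$$\mathbb ED-\frac1n\sum_iX_i\lesssim\sqrt{(L\,\mathbb ED+L^2v)\beta/n}+L\beta/n .$$
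For $(s,f)=(f^{t-1},f^t)$ we have $\sum_iX_i\le0$. Hence $6\,\mathbb ED\le\epsilon$, where
$$\epsilon:=c_0L\sqrt{\beta/n}\,\sqrt{v+\beta/n}\ \ge 1/n$$
and $c_0$ is a large constant.

Bounding $w$ from below between $f^\star$ and $f$ gives
$$D\ge\frac{(f-f^\star)^2}{2(|s-f^\star|+|f-f^\star|+1/n)} .$$
As in the analysis of bce in [5], we now apply Cauchy–Schwarz. With $e_t=\|f^t-f^\star\|_1$,
$$e_t^2\le2\,\mathbb ED\cdot(e_{t-1}+e_t+1/n)\le\epsilon\max\{e_{t-1},e_t,\epsilon\}.$$
Thus $u_t=\max\{e_t,\epsilon\}$ satisfies $u_t\le\sqrt{\epsilon u_{t-1}}$, and so $u_T\le\epsilon^{1-2^{1-T}}u_1^{2^{1-T}}$.

The standard least-squares bound gives $e_1\lesssim\sqrt{\beta/n}$ with probability at least $1-\delta/2$. Then $u_1\lesssim L\sqrt{\beta/n}$, which proves the first claim. The second follows from $(v+\beta/n)^{-2^{-T}}\le n^{2^{-T}}\le2$. ∎

**Remark 1.** The proof only compares the empirical loss of $f^t$ with that of $f^\star$. One may therefore restrict rounds $t\ge2$ to the functions whose total squared loss is within a suitable $O(\beta)$ of the minimum. With high probability this set contains $f^\star$, and its members have mean squared error $O(\beta/n)$. The output then keeps the least-squares guarantee as well.

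## 3. Lower Bounds for One-Step Problems

Could a better loss converge in fewer rounds? We show that it cannot, even when the goal is only to act well.

### 3.1 No Sequence of Losses Does Better

Contexts are uniform on $\{1,\dots,N\}$, there are two actions, and the cost $y\in[0,1]$ has mean $f^\star(x,a)$. The data are $n$ i.i.d. triples $(x_i,a_i,y_i)$ with uniformly random actions. The regret of a policy $\pi$ is $\mathbb E_x[f^\star(x,\pi(x))-\min_af^\star(x,a)]$.

**Definition 1.** A *loss* is any measurable map $S:[0,1]^n\to\mathbb R\cup\{+\infty\}$. Given $S$, the *regression oracle* returns the function $f\in\mathcal F$ that minimizes $S(f(x_1,a_1),\dots,f(x_n,a_n))$, breaking ties by a fixed order on $\mathcal F$. A *$(T,B)$-learner* accesses $\mathcal F$ only through this oracle. In each of $T$ rounds it submits up to $B$ losses, chosen from the data, its random seed and the functions returned in earlier rounds. It then outputs any policy.

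The losses need not be convex, continuous or additive over samples. The definition covers reweighting, Huber losses, trimming, median-of-means and sample splitting, followed by any selection or aggregation of the fits. Algorithm 1 followed by greedy action selection is a $(T,1)$-learner.

**Theorem 2.** *There are universal constants $c_1,c_2>0$ such that the following holds. For all $n,T,B$ and $v\in[n^{-1/3},1]$, there is an $N$ such that every $(T,B)$-learner has a realizable problem on which:*

*(a) $\mathbb E[(y-\frac12)^2]\le v$ under every policy, and $\ln|\mathcal F|\le(c_1T\ln(2T/v))^T\ln(2B)$, but*

*(b) with probability at least $0.7$, the regret is at least $c_2T^{-2}\,v^{1/2-2^{-T}}/\sqrt n$.*

The greedy policy of $f$ has regret at most $2\|f-f^\star\|_1$. For fixed $T$ and polynomial $B$, Thms. 1 and 2 therefore match up to polylogarithmic factors.

The intuition is as follows. Suppose the learner knows $f^\star$ to accuracy $e$. A posterior sample given finer information has error $e'\ll e$, yet its residuals are biased by only $e'^2/e$. The data cannot detect a bias below $\sqrt{v/n}$. So when $e'^2=e\sqrt{v/n}$, such a *decoy* looks like the truth to any loss that scores functions one at a time. We also let the decoys vary freely on a few noisy contexts, an idea that goes back to the counterexample of [5]. Some decoy then scores at least as well as the truth.

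### 3.2 The Hard Instance

For a pair $\theta$ of positive integers, let $|\theta|$ be its sum, $\mathrm{Be}_\theta$ the Beta law, and $\mu_\theta$ its mean. To *grow* $\theta$ to size $K$, draw $p\sim\mathrm{Be}_\theta$, flip a $p$-coin $K-|\theta|$ times, and add the numbers of heads and tails to $\theta$. This is Pólya's urn, so growing in stages is the same as growing at once. If $\theta'$ is grown from $\theta$ to size $K$ and $p,p'$ are independent draws from $\mathrm{Be}_{\theta'}$, then
$$p'\sim\mathrm{Be}_\theta,\qquad \mathbb E[p\mid p']=p'-\frac{|\theta|}{K}(p'-\mu_\theta).\tag{1}$$
Indeed, by conjugacy we may treat $p'$ as the bias of the coin, and $\mathbb E[p\mid\theta',p']=\mu_{\theta'}$ is affine in the number of heads.

Set
$$q=\frac v{4T},\qquad \Delta=\frac1{28T\sqrt{nv}},\qquad K_0=2,\qquad K_t=\Big\lceil\frac{\sqrt{K_{t-1}}}q\Big\rceil .$$
Since $nv^3\ge1$, we have $\Delta\le q/4$. By induction, $K_t$ is nondecreasing and $K_t\le4q^{-(2-2^{1-t})}$.

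The class consists of $M_t$ decoys of *level* $t$ for each $t\le T$, and the truth, which has level $T+1$. The numbers $M_t$ are chosen below, and ties are broken toward lower levels. We generate the following independently at every context.

1. Draw a type $\kappa$, equal to each $t\in\{1,\dots,T\}$ with probability $q$ and to $0$ otherwise. Let $\rho_t=1$ if $\kappa=t$ and $\rho_t=q$ otherwise.
2. Start from $\theta_0=(1,1)$. For $t=1,\dots,T$, grow $\theta_{t-1}$ to size $K_t$ to obtain $\omega_t$. A *level-$t$ draw* equals $\omega_t$ with probability $1-\rho_t$. Otherwise it is an independent growth of $\theta_{t-1}$ to size $K_t$. Let $\theta_t$ be one level-$t$ draw.
3. For the truth, draw $p_{f^\star}(x,1)$ and $p_{f^\star}(x,2)$ independently from $\mathrm{Be}_{\theta_T}$.
4. Each level-$t$ decoy $f$ takes its own level-$t$ draw and grows it to size $K_T$. It draws $p_f(x,1)$ and $p_f(x,2)$ independently from the resulting Beta law.

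The pair $(p_f(x,1),p_f(x,2))$ has the same law for every $f$. Let $m$ be the expectation of its minimum, and define
$$f(x,a)=\tfrac12+\Delta\,(p_f(x,a)-m).$$
Finally, let $r(x)=q$ if $\kappa=0$ and $r(x)=1$ otherwise. The cost is $y=(1+z)/2$, where
$$\Pr(z=\pm1\mid x,a)=\tfrac12r(x)\pm\big(f^\star(x,a)-\tfrac12\big),\qquad\Pr(z=0\mid x,a)=1-r(x).\tag{2}$$
Its mean is $f^\star(x,a)$, and $\Pr(z=\pm1\mid x,a)\in[r(x)/4,\,3r(x)/4]$. Also $\mathbb E[(y-\frac12)^2\mid x,a]=r(x)/4$ and $\mathbb Er\le2Tq=v/2$.

### 3.3 Proof of the Lower Bound

We let $N\to\infty$ with all other parameters fixed. Every $o(1)$ term is uniform over learners. The sampled contexts are distinct with probability $1-o(1)$, and we condition on this event.

The proof uses two lemmas. The first is a reverse hypercontractive inequality in the style of Mossel, Oleszkiewicz and Sen [9], for coordinates that are resampled at varying rates. We prove it in the appendix.

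**Lemma 1.** *Let $(W_i,Y_i)$ be independent pairs. Let $P_i$ be the law of $Y_i$ and $P_i^w$ its law given $W_i=w$. Suppose $P_i^w\ge\phi_i(w)P_i$, where $\phi_i\in[\eta,1]$ and $\mathbb E\phi_i(W_i)\ge\alpha$ for some $\alpha,\eta\in(0,1]$. Put $\gamma=\alpha/(8+4\ln(1/\eta))$. Then for every set $A$, with probability at least $1-\delta$ over $W$,*
$$\Pr(Y\in A\mid W)\ge\big(\delta\Pr(Y\in A)\big)^{1/\gamma}.$$

The second lemma describes what the learner knows before round $t$. At the $i$-th sampled context, write $W_i=(\omega_t,\rho_t)$. Call the sample *hidden* if $z_i\ne0$ and $\kappa\notin\{1,\dots,t-1\}$. Let $\mathcal U_t$ be generated by:

- the learner's seed, the data, and all variables at unsampled contexts;
- the variables $\theta_s,\omega_s,\rho_s$ and the values of all level-$s$ decoys, for $s<t$;
- the variables $W_i$ of the samples that are not hidden.

For $f$ of level at least $t$, let $P_f$ be the law of $(p_f(x_i,a_i))_{i\le n}$ given $\mathcal U_t$. Write $P$ for this law when $f$ has level $t$.

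**Lemma 2.** *Suppose at most $4nv$ samples have $z_i\neq0$. Conditionally on $\mathcal U_t$:*

*(a) $P_f(A)\le2\sqrt{P(A)}$ for every set $A$ and every $f$ of level greater than $t$.*

*(b) The level-$t$ decoys are i.i.d. given $W$. For each of them, the pairs $(W_i,p_f(x_i,a_i))$ satisfy the hypotheses of Lem. 1 with $\alpha=1/(18T)$ and $\eta=q/3$.*

*Proof.* The conditioning acts on each context separately, so the contexts remain independent. Fix one sample. Write $\theta=\theta_{t-1}$ and $\mu=\mu_\theta$, and let $p_f$ and $p=p_{f^\star}$ be the values at the sampled action.

Before conditioning on the label, and given $\theta$, $W_i$ and $\kappa$, every $f$ of level at least $t$ has
$$p_f\sim\nu:=\rho_t\,\mathrm{Be}_\theta+(1-\rho_t)\,\mathrm{Be}_{\omega_t}.$$
Given these variables, the level-$t$ decoys are independent of each other and of the label. So their law remains $\nu$ after the label is observed.

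**Samples that are not hidden.** If $z=0$, then $\kappa=0$ and the likelihood does not depend on $p$. All the functions still have law $\nu$.

If $z\neq0$ and $\kappa\in\{1,\dots,t-1\}$, the likelihood $\frac12+z\Delta(p-m)$ is at least $\frac14$ and varies by at most $\Delta$. The posterior density of $p_f$ relative to $\nu$ is then within $4\Delta$ of $1$, so the $\chi^2$-divergence is at most $16\Delta^2$.

In both cases $W_i$ is known, and we take $\phi_i=1$.

**Hidden samples.** First condition only on the levels before $t$. The type has its prior law restricted to $\kappa\notin\{1,\dots,t-1\}$. Under this law,
$$\bar r:=\mathbb Er\in[q,2Tq],\qquad q\le\Pr(\kappa=t)\le2q,\qquad\mathbb E\rho_t\le3q.$$

Consider a decoy $f$ of level $s\ge t$, and condition on $\kappa$. With probability $(1-\rho_s)^2$, both $f$ and the truth use $\omega_s$, and $p,p_f$ are independent draws from $\mathrm{Be}_{\omega_s}$. Otherwise they are independent draws from $\mathrm{Be}_{\theta_{s-1}}$. In every case $p_f\sim\mathrm{Be}_\theta$. Averaging Eq. (1) over the cases and over $\kappa$ gives
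$$\mathbb E[p\mid p_f]=p_f-\lambda_f(p_f-\mu),$$
where $\lambda_f\in[0,1]$ and
$$\lambda_f\le K_{t-1}/K_t+2\,\mathbb E\rho_t\le7q\sqrt{K_{t-1}}.$$
The same holds for the truth with $\lambda_f=0$.

After observing $z=\pm1$, the density of $p_f$ relative to $\mathrm{Be}_\theta$ is therefore
$$u\mapsto\frac{\bar r/2+z\Delta\big(u-\lambda_f(u-\mu)-m\big)}{\bar r/2+z\Delta(\mu-m)}.\tag{3}$$
The numerator and denominator lie in $[\bar r/4,3\bar r/4]$. The denominator does not depend on $f$, and $\mathrm{Be}_\theta$ has variance at most $1/(4K_{t-1})$. The $\chi^2$-divergence between two such laws is thus at most
$$\frac{16\Delta^2}{\bar r^2}\cdot49q^2K_{t-1}\cdot\frac1{4K_{t-1}}\le196\Delta^2 .$$

The density in Eq. (3) is at most $3$. Hence $\nu\ge(\rho_t/3)P_i$, and we take $\phi_i=\rho_t/3\ge q/3$. By Bayes' rule,
$$\Pr(\kappa=t\mid\mathcal U_t)\ge\frac{q/4}{3\bar r/4}\ge\frac1{6T}.$$
So $\mathbb E\phi_i\ge1/(18T)$, which proves (b).

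Finally, multiplying over samples gives $1+\chi^2(P_f\|P)\le\exp(4nv\cdot196\Delta^2)\le\exp(1)$. Cauchy–Schwarz gives (a). ∎

*Proof of Thm. 2.* **The size of the class.** Let $\delta=1/(24TB)$, and take $\gamma$ from Lems. 1 and 2, so that $1/\gamma\lesssim T\ln(2T/v)$. Let $D_t$ be the number of functions of level greater than $t$. Starting from $D_T=1$, define
$$b_t=\Big(\frac\delta{2D_t}\Big)^2,\qquad M_t=\big\lceil(\delta b_t)^{-1/\gamma}\ln(1/\delta)\big\rceil,\qquad D_{t-1}=D_t+M_t .$$
Then $\ln(D_{t-1}/\delta)\lesssim\gamma^{-1}\ln(D_t/\delta)$, which gives the stated bound on $|\mathcal F|=D_0$.

**Each round reveals only one level.** Consider the *truncated run*, in which the calls of round $t$ are answered using only the functions of level at most $t$. Its round-$t$ losses are $\mathcal U_t$-measurable. By Markov's inequality, the premise of Lem. 2 holds with probability at least $7/8$.

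On that event, fix a round-$t$ loss $S$, viewed as a function of $(p_f(x_i,a_i))_i$. Choose a quantile $\tau$ with
$$P(S<\tau)\le b_t\le P(S\le\tau).$$
By Lem. 2(a), the probability that some function of level greater than $t$ has $S<\tau$ is at most $2D_t\sqrt{b_t}=\delta$.

By Lem. 1, with probability at least $1-\delta$ over $W$, each level-$t$ decoy has $S\le\tau$ with conditional probability at least $(\delta b_t)^{1/\gamma}$. In that case at least one of them does, except with probability $\delta$.

So, except with probability $3\delta$, the real oracle gives the truncated answer. A union bound over the $TB$ calls shows that the real and truncated runs coincide with probability at least $3/4-o(1)$.

**The truncated run has large regret.** Its policy depends only on the seed, the data and the decoys. Condition on these and on all $\theta_T$. The pairs $(p_{f^\star}(x,1),p_{f^\star}(x,2))$ at unsampled contexts are independent, and each pair is exchangeable. By Hoeffding's inequality, the regret is $g/2+o(1)$ with probability $1-o(1)$, where
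$$g:=\Delta\,\mathbb E|p_{f^\star}(x,1)-p_{f^\star}(x,2)|\ge\Delta\,\mathbb E|p-\mu_{\theta_T}|.$$

To bound the last expectation, let $p$ be uniform and $s\sim\mathrm{Bin}(K_T-2,p)$. Then $K_T(\mu_{\theta_T}-p)$ has the law of
$$X=\big(s-(K_T-2)p\big)+(1-2p).$$
We have $\mathbb EX^2=K_T/6$ and $\mathbb EX^4\lesssim K_T^2$, so Hölder's inequality gives $\mathbb E|X|\gtrsim\sqrt{K_T}$. Therefore, over the random instance and the data,
$$\Pr\big(\text{regret}\ge g/4\big)\ge\tfrac34-o(1),\qquad g\gtrsim\frac\Delta{\sqrt{K_T}}\gtrsim\frac{v^{1/2-2^{-T}}}{T^2\sqrt n}.\tag{4}$$
With probability $1-o(1)$ the average of $r(x)$ over contexts is at most $v$, which gives (a). For large $N$, some fixed instance satisfies both (a) and (b). ∎

**Remark 2.** For $v<n^{-1/3}$, take the instance with parameter $n^{-1/3}$ and shrink all costs and predictions toward $\frac12$ by the factor $\sqrt{vn^{1/3}}$. The regret is then $\Omega(T^{-2}\sqrt{v/n}\cdot n^{2^{-T}/3})$. In particular, at variance $1/n$ every single loss can have regret $\Omega(n^{-5/6})$, whereas the second-order rate is $1/n$.

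**Remark 3.** Substituting each $f\in\mathcal F$ for $f^\star$ in Eq. (2) gives a realizable class of distributions of the same size. For that class, one maximum likelihood fit is second-order [12]. A distributional model thus provides in one fit what regression on means obtains only after many.

## 4. Setup for Reinforcement Learning

We consider a Markov decision process (MDP) with horizon $H$, a fixed initial state, and nonnegative costs satisfying $\sum_hc_h\le1$. Write $V^\pi$ for the expected total cost of $\pi$, $V_h^\star$ for the optimal cost-to-go, and $d_h^\pi$ for the state-action law at step $h$.

The data are $n$ i.i.d. trajectories of a Markov behavior policy $\pi^b$. As usual for FQI [1, 4], coverage is measured over all Markov policies:
$$C=\sup_{h,\pi}\big\|d_h^\pi/d_h^{\pi^b}\big\|_\infty .$$

Each $\mathcal F_h$ is a finite class of $[0,1]$-valued functions, with $\mathcal F_{H+1}=\{0\}$. We write $|\mathcal F|=\max_h|\mathcal F_h|$. The Bellman operator is
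$$\mathcal T_hf(x,a)=\mathbb E\big[c_h+\min_{a'}f(x_{h+1},a')\mid x_h=x,a_h=a\big].$$

**Assumption 2 (Bellman completeness).** $\mathcal T_hf\in\mathcal F_h$ for all $h$ and all $f\in\mathcal F_{h+1}$.

In RL, a *$(T,B)$-learner* sees all the trajectories. For each $h$, it makes at most $T$ rounds of $B$ calls to the regression oracle for $\mathcal F_h$ at the points $(x_{h,i},a_{h,i})_{i\le n}$. Calls for different steps may be interleaved, and the output is any Markov policy. FQI with any loss is a $(1,1)$-learner.

## 5. Offline RL with Anchored Regression

**Algorithm 2 (Anchored FQI).** Set $f_{H+1}=0$. For $h=H,\dots,1$, obtain $f_h$ by running Alg. 1 over $\mathcal F_h$, with inputs $(x_{h,i},a_{h,i})$ and targets $c_{h,i}+\min_{a'}f_{h+1}(x_{h+1,i},a')$. Return the greedy policy $\hat\pi$.

Our second-order bound uses the total conditional variance
$$\Sigma=\sum_{h=1}^H\mathbb E_{\pi^b}\big[\operatorname{Var}\big(c_h+V^\star_{h+1}(x_{h+1})\mid x_h,a_h\big)\big].$$
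It vanishes in deterministic MDPs, and it equals the variance of the total cost if $\pi^b$ is optimal.

**Theorem 3.** *Let $\beta=\ln(3H|\mathcal F|/\delta)$. Under Asm. 2, with probability at least $1-\delta$, Alg. 2 satisfies:*

*(a) For any $T$,*
$$V^{\hat\pi}-V^\star\lesssim CL\,H^{1/2+2^{-T}}\sqrt{\beta/n}.$$

*(b) If $T\ge\log_2\log_2n$,*
$$V^{\hat\pi}-V^\star\lesssim CL\sqrt{H\Sigma\beta/n}+C^2L^2H^2\beta/n .$$

Taking $T=\lceil\log_2\log_2H\rceil$ in (a) gives regret $\widetilde O(C\sqrt{H\beta/n})$. This is four regressions per step when $H\le2^{16}$. To our knowledge, (b) is the first second-order bound for regression-based FQI with general function classes under ordinary completeness.

*Proof.* Let $V_h(x)=\min_af_h(x,a)$ and $\delta_h=f_h-\mathcal T_hf_{h+1}$. Define
$$\mathcal E=\sum_h\mathbb E_{\pi^b}|\delta_h|,\qquad v_h=\mathbb E_{\pi^b}\big[\operatorname{Var}(c_h+V_{h+1}(x_{h+1})\mid x_h,a_h)\big].$$
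Apply Thm. 1 with a union bound over $h$ and over the choice of $f_{h+1}\in\mathcal F_{h+1}$. With $\rho=\frac12-2^{-T}$, Jensen's inequality gives
$$\mathcal E\lesssim R\,\Big(\sum_hv_h+H\beta/n\Big)^{\rho},\qquad R:=LH^{1-\rho}\sqrt{\beta/n}.\tag{5}$$

Telescoping as in [15], for every $h$ and $x$,
$$V_h(x)-V^{\hat\pi}_h(x)=\sum_{t\ge h}\mathbb E_{\hat\pi}[\delta_t\mid x_h=x],\qquad V_h(x)-V_h^\star(x)\le\sum_{t\ge h}\mathbb E_{\pi^\star}[\delta_t\mid x_h=x].$$
At $h=1$ this bounds the regret. Since $V_h^\star\le V_h^{\hat\pi}$, it also bounds $|V_h-V_h^\star|$. Applying coverage to the policies that follow $\pi^b$ before step $h$ and then switch to $\hat\pi$ or $\pi^\star$, we get
$$V^{\hat\pi}-V^\star\le2C\mathcal E,\qquad\mathbb E_{\pi^b}|V_h-V_h^\star|\le2C\mathcal E.\tag{6}$$

**Part (a).** We use a version of the total-variance argument [2, 14]. Since all predictions lie in $[0,1]$,
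$$(c_h+V_{h+1})^2\le V_{h+1}^2+3c_h,\qquad(\mathcal T_hf_{h+1})^2\ge f_h^2-2|\delta_h|\ge V_h^2-2|\delta_h|.$$
Subtract, take expectations under $\pi^b$, and sum over $h$. The squares telescope, leaving $\sum_hv_h\le3+2\mathcal E$.

If $R\ge1$ the claim is trivial. Otherwise $H\beta/n\le1$, and Eq. (5) gives $\mathcal E\lesssim R\sqrt{1+\mathcal E}$. Hence $\mathcal E\lesssim R$, and Eq. (6) proves (a).

**Part (b).** By Eq. (6) and $|V_h-V_h^\star|\le1$,
$$\sum_hv_h\le2\Sigma+2\sum_h\mathbb E_{\pi^b}(V_{h+1}-V^\star_{h+1})^2\le2\Sigma+4HC\mathcal E .$$
The second claim of Thm. 1 and Cauchy–Schwarz give
$$\mathcal E\lesssim L\sqrt{H(\Sigma+HC\mathcal E)\beta/n}+LH\beta/n.$$
Solving for $\mathcal E$ and applying Eq. (6) proves (b). ∎

## 6. Lower Bounds for Offline RL

We now show that the horizon exponent in Thm. 3(a) is optimal for every $T$.

**Theorem 4.** *There are universal constants $c_1,c_3>0$ such that the following holds. For all $T,B$, even $H$ and $n\ge H^3$, there is a finite state space on which every $(T,B)$-learner has a two-action problem satisfying Asm. 2 with:*

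*(a) $C=2$ and $\ln|\mathcal F|\le(c_1T\ln(2TH))^T\ln(2B)$, but*

*(b) $V^{\hat\pi}-V^\star\ge c_3T^{-2}H^{1/2+2^{-T}}/\sqrt n$ with probability at least $\frac12$.*

We chain $H/2$ independent copies of the one-step instance. As in [14], all functions at a given step have the same Bellman backup. This keeps the classes small while the errors add up.

*Proof.* **The MDP.** Let $J=H/2$, $v=1/H$ and $\zeta=N^{-1/3}$. Draw $J$ independent instances from Sec. 3.2, called blocks. Every step also has an absorbing state of cost $0$, on which all functions vanish.

At step $2j-1$, an episode that has not been absorbed is at a hub state. Either action costs $0$ there. It leads to a uniformly random context of block $j$ with probability $1-\zeta$, and to a balancing state $x_0$ otherwise.

At step $2j$, in context $x$ with action $a$, draw $y$ from block $j$. If $y\in\{0,1\}$, the agent pays $y$ and is absorbed. If $y=\frac12$, it pays nothing and moves to the next hub. In the last block it instead pays $\frac12$ and stops.

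Extend each function $f$ of block $j$ to $x_0$, with the same value for both actions, by requiring
$$\frac{1-\zeta}N\sum_{x=1}^N\min_af(x,a)+\zeta f(x_0)=\frac12.\tag{7}$$
At $x_0$ the agent pays $f^\star(x_0)$ and is absorbed. Let $\mathcal F_{2j}$ be this extended class. Let $\mathcal F_{2j-1}$ contain only the function equal to $\frac12$ at the hub.

By the choice of $m$, the average of $\min_af(x,a)$ over contexts is $\frac12+O_P(N^{-1/2})$. So with probability $1-o(1)$, all values $f(x_0)$ lie in $[0,1]$ and every block absorbs with probability at most $v$. Call such a draw *valid*. In invalid draws, clip $f(x_0)$ to $[0,1]$.

**The assumptions.** In a valid draw, the backup of the hub function is the true function of the preceding block. By Eq. (7), the backup of every $f\in\mathcal F_{2j}$ is the hub function. Thus Asm. 2 holds, and $Q^\star_{2j}$ is the true function of block $j$.

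At most one nonzero cost is paid per episode, so the total cost is in $[0,1]$. The state distributions do not depend on the policy, so the uniform behavior policy has $C=2$.

**The regret.** In a valid draw, each block is reached with probability at least $1-Jv=\frac12$. Let $R_j$ be the one-step regret of $\hat\pi_{2j}$ in block $j$. The performance difference identity gives
$$V^{\hat\pi}-V^\star\ge\frac{1-\zeta}2\sum_{j=1}^JR_j .$$

Generate $n$ one-step samples in each block, and let trajectory $i$ use the $i$-th sample of each block until it is absorbed. This can be coupled with the real data except on visits to $x_0$, which have total probability $o(1)$.

Now treat the instances and samples of all blocks other than $j$ as part of the learner's seed. The RL learner becomes a one-step $(T,B)$-learner for block $j$. Since $v\ge n^{-1/3}$, Eq. (4) gives $\Pr(R_j\ge g/4)\ge0.7$ for large $N$.

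By Markov's inequality, with probability at least $0.6$, at least a quarter of the blocks have $R_j\ge g/4$. If the draw is also valid, the regret is
$$\Omega(Hg)=\Omega\big(T^{-2}H^{1/2+2^{-T}}/\sqrt n\big).$$
Some fixed valid instance therefore satisfies (b). ∎

For fixed $T$ and polynomial $B$, the hard class has polylogarithmic $\ln|\mathcal F|$. Thms. 3 and 4 then give the last column of Table 1. They also determine the number of rounds needed for the linear rate.

**Corollary 1.** *Consider learners with $B\le\operatorname{poly}(H,n)$ on problems with $C\le2$. To guarantee regret $\sqrt{H/n}\cdot\operatorname{polylog}(H,n,|\mathcal F|)$ with probability $0.9$, it is necessary and sufficient to use $(1+o(1))\log_2\log_2H$ rounds per step as $H\to\infty$.*

*Proof.* Sufficiency is Thm. 3(a). For necessity, take $n=H^3$ and suppose $T\le\log_2\log_2H$. On the instance of Thm. 4, the polylogarithmic factor is $\exp(O((\ln\ln H)^2))$. So $2^{-T}\ln H=O((\ln\ln H)^2)$, which gives $T\ge\log_2\log_2H-O(\ln\ln\ln H)$. ∎

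The exponents resemble those of batched bandits [11]. There each round collects new data. Here the data are fixed and only the loss changes.

## 7. Discussion and Conclusion

When only expected costs are modeled, no single loss is second-order, and none improves the worst-case horizon dependence of least squares. A loss that is re-anchored a few times achieves both, and its exponent after each round is optimal.

These results have limits. The upper bounds count oracle calls, and the anchored loss is not convex in the prediction. Thm. 3 uses all-policy coverage and the variance along the behavior policy, so it does not subsume the comparator-variance bounds of distributional RL [13]. Its leading term is linear in $C$, although the variant in Rem. 1 also retains the least-squares bound $O(H\sqrt{C\beta/n})$.

The lower bounds concern losses on in-sample predictions. They do not cover objectives that inspect other members of the class or predictions at unsampled actions. We leave open the exact one-step exponents for $v<n^{-1/3}$ and the analogous question for online RL.

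## Appendix: Proof of Lemma 1

For $g$ bounded and bounded away from $0$, write $\|g\|_p=(\mathbb Eg^p)^{1/p}$ and $Kg=\mathbb E[g(Y)\mid W]$. We prove
$$\|Kg\|_{-\gamma}\ge\|g\|_\gamma.\tag{8}$$
Taking $g=\mathbb 1_A+\epsilon$ and letting $\epsilon\to0$ then gives $\mathbb E[\Pr(Y\in A\mid W)^{-\gamma}]\le1/\Pr(Y\in A)$. The lemma follows by Markov's inequality.

**Step 1: a scalar inequality.** Let
$$\psi(u)=1+\gamma(u-1)-u^\gamma,\qquad\Phi(u)=u^\gamma+u^{-\gamma}-2 .$$
The function $\psi$ is convex and nonnegative, with $\psi(1)=0$. We claim that $\Phi(u)\le\alpha\psi(u)$ for $u\ge\eta$.

Put $u=e^z$. Both functions vanish at $z=0$, and their derivatives in $z$ are
$$\Phi'=\gamma e^{\gamma z}(1-e^{-2\gamma z}),\qquad\psi'=\gamma e^{\gamma z}(e^{(1-\gamma)z}-1).$$
Both have the sign of $z$, so it suffices to show $|1-e^{-2\gamma z}|\le\alpha|e^{(1-\gamma)z}-1|$ for $z\ge\ln\eta$.

For $z\ge0$, the left side is at most $2\gamma z$ and the right side is at least $\alpha z/2$. For $z=-s$ with $0\le s\le\ln(1/\eta)$, the left side is at most $4\gamma s$, since $2\gamma s\le1$. The right side is at least $\alpha(1-e^{-s/2})\ge\alpha s/(2+s)$. The choice of $\gamma$ proves the claim in both cases.

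**Step 2: one coordinate.** Normalize $\mathbb Eg=1$ and put $h=Kg$. Then $\mathbb Eh=1$ and $h\ge\eta$. Write $P^w=\phi(w)P+(1-\phi(w))R^w$ for a probability measure $R^w$. By convexity and $\psi(1)=0$,
$$\psi(h(w))\le(1-\phi(w))\,\mathbb E_{R^w}\psi(g)=\mathbb E_{P^w}\psi(g)-\phi(w)\,\mathbb E_P\psi(g).$$
Hence $\mathbb E\psi(h)\le(1-\alpha)\mathbb E\psi(g)$. By Step 1,
$$\mathbb Eh^{-\gamma}=1+\mathbb E\psi(h)+\mathbb E\Phi(h)\le1+(1+\alpha)(1-\alpha)\,\mathbb E\psi(g)\le1+\mathbb E\psi(g).$$
Since $\mathbb Eg^\gamma=1-\mathbb E\psi(g)$, we obtain $\mathbb Eh^{-\gamma}\cdot\mathbb Eg^\gamma\le1$. This is Eq. (8).

**Step 3: tensorization.** Suppose Eq. (8) holds for two independent groups of coordinates, with operators $K_1$ and $K_2$. Then
$$\|K_1K_2g\|_{-\gamma}\ \ge\ \Big\|\,\|K_2g\|_{L^\gamma(Y_1)}\Big\|_{L^{-\gamma}(W_2)}\ \ge\ \Big\|\,\|K_2g\|_{L^{-\gamma}(W_2)}\Big\|_{L^\gamma(Y_1)}\ \ge\ \|g\|_\gamma .$$
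The outer inequalities are Eq. (8) for each group. The middle one is Jensen's inequality for the harmonic mean, which is concave, applied to $(K_2g)^\gamma$. Induction on the number of coordinates completes the proof. ∎
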